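\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\begin{document}
\title{\textsc{Monopoly Market with Externality: a Short Proof of the First Order Transition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a monopolist selling to a large population of customers who imitate one another. The setting is that of Nadal, Phan, Gordon and Vannimenus: mean field interactions, a logistic distribution of the willingness to pay, and a seller who obtains the more profitable equilibrium when the demand has two. These authors found that, when the normalised social influence exceeds $27/8$, the optimal strategy jumps from a high price with few buyers to a low price with many.

We give a short, self-contained proof of this result and of the associated phase diagram. Any two numbers of buyers are equally profitable at exactly one value of the mean willingness to pay, and the transition takes place at a min--max of these break-even values. The existence, uniqueness and monotonicity of the transition line follow directly from this formula, whether or not the demand is multivalued.
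\end{abstract}

\section{Introduction}

Following Nadal, Phan, Gordon and Vannimenus~\cite{NPGV}, we study a seller whose customers behave as in the threshold models of Schelling~\cite{Schelling} and Granovetter~\cite{Granovetter}: each is more inclined to buy when others do. The main result of~\cite{NPGV} is a first order transition in the seller's optimal strategy, for a fully connected population with logistic preferences. It sets in while the demand is still a smooth function of the price.

In~\cite{NPGV} the extrema of the profit are found by differentiating the implicit demand and intersecting it with a supply curve. They are classified by a second derivative in the price and by the tangencies of a fixed point map. The transition line is then computed numerically and approximated by expansions. Later papers treat uniform preferences~\cite{GNPV} and several products~\cite{DCW16}. The closest to ours is that of Gordon, Nadal, Phan and Semeshenko~\cite{GNPS}, who cover a class of unimodal distributions. They express the optimality conditions through one function of the fraction of buyers, and examine separately the endpoints of the stable branches of the demand.

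We keep that function, called $g$ below, and its elementary analysis. The simplification is in the global problem. The mean of $g$ between two fractions of buyers is the willingness to pay at which they are equally profitable, and we \emph{define} the transition line as a min--max of such means. That the optimum changes sides there is then little more than the meaning of $\inf$ and $\sup$. We need no supply curve, expansion or numerical step, and no examination of the endpoints of the branches. We also bypass the usual rigorous form of Maxwell's construction, which differentiates the difference of the two locally maximal profits, finds its sign at both ends of the coexistence interval, and applies the implicit function theorem to its zero.

The tools are borrowed. A min--max of means is the classical formula of isotonic regression~\cite{Ayer,RWD}, related to Maxwell's rule in physics and to ironing in economics~\cite{Myerson}. Comparing strategies in pairs is the method of monotone comparative statics~\cite{Topkis}. Our contribution is their application to this market; no result from these references is assumed.

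We first recall the customers' model and its demand, then solve the seller's problem. The Appendix treats the two singular points of the phase diagram and adds a closed form for the transition line.

\section{Discrete choice with social influence}

Each of $N$ agents may buy one unit of a good at price $P$. Agent $i$ has a fixed idiosyncratic willingness to pay $H+\theta_i$, and buys when
\[
H+\theta_i+J\eta>P .
\]
Here $\eta$ is the fraction of buyers and $J\ge 0$ measures the social influence. The $\theta_i$ have the logistic distribution function $F(z)=1/(1+e^{-\beta z})$. As in~\cite{NPGV}, we work with the limiting model $N=\infty$. For a physicist, it is a mean field random field Ising model at zero temperature.

Let $C$ be the cost of one unit, $p=P-C$ the seller's margin, and $h=H-C$. Thus $h$ increases when the mean willingness to pay rises or the cost falls. We take $1/\beta$ as the monetary unit; to restore $\beta$, read $\beta J$, $\beta h$, $\beta p$ for $J$, $h$, $p$.

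\section{Aggregate demand}

A demand equilibrium is a fixed point of $\eta\mapsto 1-F(p-h-J\eta)$. Each $\eta\in(0,1)$ is an equilibrium for exactly one margin,
\begin{equation}\label{eq.demand}
p^d(\eta)=h+J\eta-\ln\frac{\eta}{1-\eta}.
\end{equation}
The equilibrium is called \emph{stable} when the slope $J\eta(1-\eta)$ of the fixed point map is less than $1$, that is, when $dp^d/d\eta<0$. For $J<4$ this always holds, and the demand is a smooth function of the price. For $J>4$ there are two stable branches, separated by an unstable one.

\section{Supply side}

\subsection{Profit maximisation}\label{sec.profit}

As in~\cite[eqs.~(30)--(32)]{NPGV}, the seller takes the best point of the stable branches. (The worst-case convention is a different problem, studied in~\cite{DCW18}.) His profit per agent is $\Pi(\eta)=\eta\,p^d(\eta)$, and
\begin{equation}\label{eq.g}
\Pi'(\eta)=h-g(\eta),\qquad
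g(\eta)=\ln\frac{\eta}{1-\eta}+\frac1{1-\eta}-2J\eta .
\end{equation}
The function $g$ tends to $-\infty$ at $0$ and to $+\infty$ at $1$. Hence $\Pi$ rises from $\Pi(0^+)=0$ near $0$ and falls near $1$, so it attains a positive maximum on $(0,1)$. At any stationary point the margin is
\begin{equation}\label{eq.margin}
p=-\eta\,\frac{dp^d}{d\eta}=\frac{1-J\eta(1-\eta)}{1-\eta},
\end{equation}
so a positive profit there implies stability. The stability constraint can therefore be dropped: \emph{the seller's optima are exactly the global maxima of $\Pi$ on $(0,1)$}.

The local maxima of $\Pi$ on $(0,1)$ are the points where $g-h$ passes from negative to positive values. We have
\begin{equation}\label{eq.gprime}
g'(\eta)=\frac1{\eta(1-\eta)^2}-2J ,
\end{equation}
and $\eta(1-\eta)^2$ increases from $0$ to $4/27$, reached at $\eta=1/3$, then decreases to $0$. Put $J_A=27/8$. For $J\le J_A$, the function $g$ is an increasing bijection from $(0,1)$ to $\mathbb R$.

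For $J>J_A$, the derivative $g'$ has two zeros $a<1/3<b$. The function $g$ increases to $h_+(J)=g(a)$, decreases to $h_-(J)=g(b)$, and increases again. The local maxima of $\Pi$ are thus
\begin{equation}\label{eq.local}
\eta_-\in(0,a),\ \text{present iff } h<h_+;\qquad
\eta_+\in(b,1),\ \text{present iff } h>h_- .
\end{equation}
As simple zeros of $g-h$, they vary continuously with $(J,h)$. We write $p_\pm=p^d(\eta_\pm)$. The equations $g'=0$, $g=h$ give the two boundaries explicitly:
\begin{equation}\label{eq.boundaries}
J=\frac1{2\eta(1-\eta)^2},\qquad h=\ln\frac{\eta}{1-\eta}-\frac{\eta}{(1-\eta)^2},
\end{equation}
with $\eta<1/3$ for $h_+$ and $\eta>1/3$ for $h_-$. In particular $h_+<0$.

\subsection{Phase transition in the seller's strategy}

We can now state the result of~\cite{NPGV}, together with the formula that proves it. For $x<y$ let
\[
\bar g(x,y)=\frac1{y-x}\int_x^y g(\eta)\,d\eta ,
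\]
and for $J>J_A$ define
\begin{equation}\label{eq.hc}
h_c(J)=\inf_{1/3<y<1}\ \sup_{0<x<1/3}\ \bar g(x,y).
\end{equation}
Finally, put $h_A=-3/4-\ln2$.

\begin{theorem}
In the mean field logistic market described above, the following hold.
\begin{enumerate}
\item[(i)] For $0\le J\le 27/8$, the profit has a single local maximum. The optimal fraction of buyers increases continuously from $0$ to $1$ as $h$ runs over $\mathbb R$.
\item[(ii)] For $J>27/8$, the profit has two local maxima if $h_-(J)<h<h_+(J)$, and one otherwise. The boundaries are given by \eqref{eq.boundaries}.
\item[(iii)] For $J>27/8$, we have $h_-<h_c<h_+$. The unique optimum is $\eta_-$ for $h<h_c$ and $\eta_+$ for $h>h_c$. At $h=h_c$ both are optimal, and
\[
\eta_-<1/3<\eta_+,\qquad p_->p_+>0 .
\]
Thus, as $h$ increases through $h_c$, the number of buyers jumps up and the price jumps down. This includes the range $27/8<J<4$, where the demand is smooth.
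\item[(iv)] On $(J_A,\infty)$ the function $h_c$ is continuous and decreases strictly from $h_A$ to $-\infty$. Hence, as $J$ increases at fixed $h$, the same jump occurs exactly once if $h<h_A$, and never if $h\ge h_A$.
\item[(v)] The curves $h_-$, $h_c$, $h_+$ all leave the point $A=(J_A,h_A)$ with slope $-2/3$.
\item[(vi)] On the curve $h_-$, the maximum $\eta_+$ appears with a profit of the sign of $4-J$, vanishing at $B=(4,-2)$. For $J>4$, its profit has the sign of $h-h_0$, where
\[
h_0=g(\eta_0),\qquad \eta_0=\tfrac12\bigl(1+\sqrt{1-4/J}\bigr),\qquad h_-<h_0<h_c .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (ii) were obtained in Section~\ref{sec.profit}. For (iii), integrate \eqref{eq.g}:
\begin{equation}\label{eq.key}
\Pi(y)-\Pi(x)=(y-x)\,\bigl[\,h-\bar g(x,y)\,\bigr].
\end{equation}
If $h>h_c$, then by \eqref{eq.hc} some $y>1/3$ earns more than every $x<1/3$, so the optimum is $\eta_+$. If $h<h_c$, then every $y>1/3$ earns less than some $x<1/3$, so the optimum is $\eta_-$. By \eqref{eq.local} neither of these exists for all $h$, so $h_c$ is finite.

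The maxima of $\Pi$ over $(0,1/3]$ and over $[1/3,1)$ are attained, and are continuous in $h$ because $|\partial\Pi/\partial h|\le1$. Their order reverses at $h_c$, so they are equal there. Each of the two intervals then contains an optimum. By \eqref{eq.local} these optima are $\eta_-$ and $\eta_+$, and $h_-<h_c<h_+$. Finally, $p_-\eta_-=p_+\eta_+>0$ and $\eta_-<\eta_+$ give $p_->p_+>0$.

For (iv), note that $J$ enters $\bar g(x,y)$ only through the term $-J(x+y)$, and that $1/3<x+y<4/3$ in \eqref{eq.hc}. Raising $J$ by $\delta$ therefore lowers $h_c$ by an amount between $\delta/3$ and $4\delta/3$. So $h_c$ is continuous and decreases strictly to $-\infty$. Its limit at $J_A$ is part of (v), which is checked with (vi) in the Appendix.
\end{proof}

\section{Conclusion}

The seller's jump comes from two facts. The profit is affine in $h$, so two strategies change rank only once, at $h=\bar g(x,y)$. And for $J>27/8$ the fraction $\eta=1/3$ is never a local maximum, so the optimum cannot pass through it. The value $J=4$, above which the demand is multivalued, plays no part in either fact.

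We have dealt only with the static, fully connected problem. The dynamics discussed in~\cite{NPGV}, and the risk that customers fail to coordinate on the equilibrium the seller wants~\cite{GNPS}, are separate questions.

\section*{Appendix: Phase Diagram}

\paragraph{The point $A$: proof of (v).}
By \eqref{eq.gprime}, $-2(J-J_A)\le g'\le0$ on $[a,b]$. Since $a$ and $b$ tend to $1/3$ as $J\downarrow J_A$,
\[
h_+-h_-\le 2(J-J_A)(b-a)=o(J-J_A).
\]
The interval $[h_-,h_+]$ contains both $h_c$ and $g(1/3)=h_A-\frac23(J-J_A)$. Hence $h_-$, $h_c$ and $h_+$ are all of the form $h_A-\frac23(J-J_A)+o(J-J_A)$. \qed

\paragraph{The point $B$: proof of (vi).}
As $h\downarrow h_-$ we have $\eta_+\downarrow b$. Since $2Jb(1-b)^2=1$, the margin \eqref{eq.margin} tends to
\[
\frac{1-2b}{2(1-b)^2}.
\]
Now $b$ increases with $J$ and equals $1/2$ at $J=4$, where $h_-=g(1/2)=-2$. So this limit has the sign of $4-J$.

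Let $J>4$. On $(1/2,1)$ the right side of \eqref{eq.margin} has the sign of $\eta-\eta_0$. Thus $1/2<b<\eta_0$, and $p_+$ has the sign of $\eta_+-\eta_0$. As $g$ increases on $[b,1)$, this is the sign of $h-h_0$, and $h_-<h_0$. Since $p_+>0$ at $h_c$, we also have $h_0<h_c$. \qed

\paragraph{The transition line in closed form.}
This complement is not needed for the Theorem. It gives exactly the line that the expansions in the Appendix of~\cite{NPGV} approximate; we do not rederive those expansions.

Up to a term linear in $\eta$, the function $-\Pi$ is the normalised free energy density of the van der Waals fluid, with $\eta$ the packing fraction and $J$ proportional to the inverse temperature (see~\cite[eq.~(27)]{Johnston}). The threshold $27/8$ is the critical value for that fluid. We can therefore use the parametrisation of liquid--vapour coexistence due to Gibbs and Lekner~\cite{Lekner}, whose derivation is as follows.

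At the transition, write the odds of buying as
\[
u=\frac{\eta_-}{1-\eta_-}=re^{-t},\qquad v=\frac{\eta_+}{1-\eta_+}=re^{t},\qquad r,t>0 .
\]
By \eqref{eq.margin}, the profit at a stationary point is $\eta/(1-\eta)-J\eta^2$. Equality of the two profits, and of the two values of $g$, reads
\[
v-u=J(\eta_+^2-\eta_-^2),\qquad v-u+2t=2J(\eta_+-\eta_-).
\]
Eliminating $J$ gives $(v-u)(2+u+v)=2t(u+v+2uv)$, that is,
$(1+r\cosh t)\sinh t=t(\cosh t+r)$. This is linear in $r$, and so
\begin{equation}\label{eq.closed}
\begin{gathered}
r=\frac{t\cosh t-\sinh t}{\sinh t\cosh t-t},\qquad
\eta_\pm=\frac{re^{\pm t}}{1+re^{\pm t}},\\[1ex]
J=\frac{t+r\sinh t}{\eta_+-\eta_-},\qquad h_c=g(\eta_-).
\end{gathered}
\end{equation}

Every $t>0$ occurs exactly once. Indeed, $t$ is a continuous function of $J$, and it determines $J$ by \eqref{eq.closed}. As $J\to\infty$ we have $\eta_-<a\to0$ while $\eta_+>1/3$, so $t\to\infty$. As $J\downarrow J_A$ we have $h_c\to h_A$, so $\eta_\pm$ stay in a compact part of $(0,1)$. They then tend to $1/3$, the only root of $g=h_A$ at $J=J_A$, so $t\to0$.

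For example, $t=1.48$ gives $(J,h_c)\approx(4.177,\,-2.001)$, to be compared with the value $J\approx4.17$ found numerically in~\cite{NPGV} for $h=-2$.

\end{document}
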